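# The Information in Sequential Spectra about Breaks in Spiked Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent Gaussian vectors in $\mathbb R^p$, with $p/n\to y\in(0,\infty)$, whose covariance is a time-varying, fixed-rank perturbation of the identity. Let $S_k$ be the sample covariance matrix built from the first $k$ of them. We ask how much can be learned about the time variation from all eigenvalues of all the matrices $S_1,\dots,S_n$. The joint law of these eigenvalues is contiguous to its law under pure noise if and only if no running average of the perturbation reaches its phase-transition threshold. In the contiguous case, the log-likelihood ratio is asymptotically an explicit martingale with a Gaussian limit.

This gives the exact power envelope of change-point tests based on sequential eigenvalues. It also shows that some breaks escape consistent detection by every such test, yet are detected when the sample is read backwards. For local changes of a supercritical spike, we prove that the path of the largest eigenvalue is asymptotically sufficient for the whole array. We compute its Fisher information, which is strictly smaller than the information in a single sample eigenvector.

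MSC2020 subject classifications: Primary 62H15, 62B15; secondary 60B20.

## 1 Introduction

In the spiked covariance model [14], a few principal components carry a signal and all other directions carry isotropic noise. When the dimension is comparable to the sample size, a spike produces an outlying sample eigenvalue only if it exceeds a threshold [1, 2]. For data that arrive in time, one can recompute the spectrum after each observation and look for a change in the signal. Dörnemann and Paul [10] built change-point tests in this way from the spiked eigenvalues.

Their tests use finitely many eigenvalue paths, while the array of all sequential eigenvalues has of the order of $n^2$ entries. The array is very rich: it gives the coordinates of each new observation along the current sample principal components, up to their signs. Does the rest of the array say more about a break, and how much is lost with the signs? This paper answers both questions.

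### 1.1 Related literature on spectral tests and sequential spectra

The information in a single spectrum is well understood. Onatski, Moreira and Hallin [18, 19] showed that for subcritical spikes the log-likelihood ratio of the sample eigenvalues is asymptotically a Gaussian linear spectral statistic; see also [7, 15]. For a supercritical spike of an F-ratio, Dharmawansa, Johnstone and Onatski [6] proved local asymptotic normality and asymptotic sufficiency of the largest eigenvalue. These are the closest predecessors of our theorems. The likelihood analyses in [6, 15, 18, 19] start from explicit integral formulas for the eigenvalue density in models without a change point.

For nested samples, the known results are limit theorems for particular statistics. Linear spectral statistics are treated in [8, 11], supercritical eigenvalues in [10], and multilevel limits of spiked corners processes in [16]. Further change-point procedures appear in [3, 9]; these also use matrices other than the $S_k$. The procedure of Bao, Cheong, Li and Qiu [3] is based on a martingale of one-step differences of linear spectral statistics, and our optimal statistic has a related form.

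We know of no earlier result on the likelihood of the whole array in the presence of a break. In that case $S_n$ is no longer sufficient. A second-moment bound for the full data cannot give the threshold either, since the full data may reveal a break that the array does not (Remark 4.1).

### 1.2 An overview of our results

1. *The likelihood ratio of the array.* For any fixed rank and any piecewise Lipschitz time dependence, Theorem 3.1 gives the exact contiguity region, including its boundary, and the likelihood ratio throughout that region.

2. *The power envelope below the phase transition.* Theorem 4.1 gives the best power of any test based on sequential eigenvalues, together with a test attaining it. It also characterizes the alternatives against which all such tests are powerless.

3. *Sufficiency of the leading eigenvalue above the phase transition.* For one supercritical spike, Theorem 4.2 shows that the eigenvalue path studied in [10] carries all the local information about a break that the array contains. For a break that precedes the appearance of the outlier, this is at most one third of the information in the first principal component scores.

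### Organization

Section 2 sets up the model, and Section 3 states the main theorem. Section 4 treats change-point tests. The proofs are in Section 5, which begins with an outline. Section 6 collects auxiliary results, whose proofs are in the appendices.

## 2 The time-varying spiked covariance model

Fix $M\in\mathbb N$ and let $p/n\to y\in(0,\infty)$. A *profile* is a map $\Sigma$ from $[0,1]$ to the symmetric $M\times M$ matrices that is piecewise Lipschitz, with finitely many pieces, and whose eigenvalues are bounded below by a positive constant. Under $\mathbb P_\Sigma$, the vectors $x_i=(\xi_i^\top,\eta_i^\top)^\top\in\mathbb R^M\times\mathbb R^{p-M}$ are independent centered Gaussians with
$$\operatorname{cov}(x_i)=\begin{pmatrix}\Sigma(i/n)&0\\0&I_{p-M}\end{pmatrix},\qquad 1\le i\le n .$$
We write $\mathbb P_0$ when $\Sigma\equiv I$, and put $V=(I_M,0)^\top$, so that $\xi_i=V^\top x_i$. The position of the signal subspace does not affect the eigenvalues.

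Let $X_k=(\Xi_k,N_k)$ be the $k\times p$ matrix with rows $x_1^\top,\dots,x_k^\top$, where $\Xi_k$ consists of the first $M$ columns. Set
$$S_k=\frac1nX_k^\top X_k,\qquad S_0=0,\qquad r_k=\Xi_k^\top\Xi_k=nV^\top S_kV .$$
Let $\Lambda_k=(\lambda_{k,1}\ge\dots\ge\lambda_{k,p})$ be the spectrum of $S_k$, and let $\mathcal G_k=\sigma(\Lambda_1,\dots,\Lambda_k)$. A *spectral test* is a $\mathcal G_n$-measurable test, possibly randomized.

Let $e_{k,1},\dots,e_{k,p}$ be a corresponding orthonormal eigenbasis, drawn uniformly among all admissible choices with auxiliary randomness. Define
$$u_{k,j}=V^\top e_{k,j}\in\mathbb R^M,\qquad g_{k,j}=e_{k,j}^\top x_{k+1}.$$
The rank-one determinant formula gives
$$\frac{\det(z-S_{k+1})}{\det(z-S_k)}=1-\frac1n\sum_{j=1}^p\frac{g_{k,j}^2}{z-\lambda_{k,j}}.\tag{2.1}$$
Thus $\Lambda_{k+1}$ is a function of $\Lambda_k$ and $(|g_{k,j}|)_j$. Conversely, taking residues shows that $\sum_jq(\lambda_{k,j})g_{k,j}^2$ is $\mathcal G_{k+1}$-measurable for every Borel function $q$.

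With a profile we associate
$$\Delta(t)=\Sigma(t)-I,\qquad \bar\Delta(t)=\frac1t\int_0^t\Delta(s)\,ds,\qquad \bar\Sigma=I+\bar\Delta,\qquad \Gamma(t)=\sqrt{t/y}\;\bar\Delta(t),$$
where $\bar\Delta$ is extended to $t=0$ by continuity. The decisive quantity is
$$\kappa(\Sigma)=\max_{0\le t\le1}\|\Gamma(t)\| .$$

The limiting spectral distribution $\mu_t$ of $S_{\lfloor nt\rfloor}$ is a scaled Marčenko–Pastur law. Let $\mathcal K_t$ be its support, that is, the interval $[(\sqrt t-\sqrt y)^2,(\sqrt t+\sqrt y)^2]$, with the point $0$ added if $t\le y$. Finally, put $\phi_t(\alpha)=t\alpha+y\alpha/(\alpha-1)$.

## 3 Main result on the array of eigenvalues

Suppose that $\kappa=\kappa(\Sigma)<1$, and set
$$H_t(\lambda)=I-\frac1y\,\bar\Delta(t)\bar\Sigma(t)^{-1}\big(\lambda I-t\bar\Sigma(t)\big).$$
Let $\theta$ be an eigenvalue of $\bar\Delta(t)$, and let $\gamma=\theta\sqrt{t/y}$. The corresponding eigenvalue of $H_t(\lambda)$ is $(1-\gamma x+\gamma^2)/(1+\theta)$ at $\lambda=t+y+x\sqrt{ty}$, and $1+\gamma\sqrt{t/y}$ at $\lambda=0$. Hence there is $c_0\in(0,1)$ with
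$$c_0I\preceq H_t(\lambda)\preceq c_0^{-1}I\qquad(0\le t\le1,\ \lambda\in\mathcal K_t).\tag{3.1}$$
Put $F_t(\lambda)=H_t(\lambda^*)^{-1}$, where $\lambda^*$ is the point of $\mathcal K_t$ nearest to $\lambda$ (the larger one in case of a tie). Define
$$q_k(\lambda)=\operatorname{tr}\big[\Delta\big(\tfrac{k+1}n\big)F_{k/n}(\lambda)\big],\qquad T_n(\Sigma)=\frac1{2p}\sum_{k=0}^{n-1}\big\{x_{k+1}^\top q_k(S_k)x_{k+1}-\operatorname{tr}q_k(S_k)\big\}.$$
By (2.1), $T_n(\Sigma)$ depends on the eigenvalues alone. Its limiting covariance is expressed through
$$c_m^\Sigma(t)=\operatorname{tr}\big[\Delta(t)\Gamma(t)^m\big],\qquad \langle\Sigma,\Sigma'\rangle=\frac1{2y}\sum_{m=0}^\infty\int_0^1c_m^\Sigma(t)\,c_m^{\Sigma'}(t)\,dt .$$
Since $t\bar\Delta(t)=\sqrt{yt}\,\Gamma(t)$, we have, for almost every $t$,
$$\frac d{dt}\operatorname{tr}\big[(t\bar\Delta(t))^{m+1}\big]=(m+1)(yt)^{m/2}c_m^\Sigma(t).\tag{3.2}$$

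Let $L_n(\Sigma)$ be the likelihood ratio of $\mathbb P_\Sigma$ with respect to $\mathbb P_0$ on $\mathcal G_n$.

**Theorem 3.1.** *Let $\Sigma$ be a profile.*

*(a) If $\kappa(\Sigma)<1$, then under $\mathbb P_0$*
$$\log L_n(\Sigma)=T_n(\Sigma)-\tfrac12\langle\Sigma,\Sigma\rangle+o_{\mathbb P}(1).$$
*For finitely many such profiles, the statistics $T_n(\Sigma)$ converge jointly under $\mathbb P_0$ to a centered Gaussian vector with covariances $\langle\Sigma,\Sigma'\rangle$. In particular, $\mathbb P_\Sigma$ and $\mathbb P_0$ are mutually contiguous on $\mathcal G_n$.*

*(b) If $\kappa(\Sigma)\ge1$, there are spectral tests of $\mathbb P_0$ against $\mathbb P_\Sigma$ whose two error probabilities tend to zero.*

**Remark 3.1.**

1. For $M=1$, the limiting variance is
$$\langle\Sigma,\Sigma\rangle=\frac12\int_0^1\frac{\Delta(t)^2}{y-t\bar\Delta(t)^2}\,dt .$$

2. If $\Delta$ is constant, with eigenvalues $\theta_l$, the variance is $-\frac12\sum_{l,l'}\log(1-\theta_l\theta_{l'}/y)$. This is the formula of [18, 19].

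3. The condition $\kappa>1$ holds exactly when $S_{\lfloor nt\rfloor}$ has an outlier for some $t$, by (F1) in Section 6 and the coupling in the proof of Lemma 6.2. Apart from the boundary case $\kappa=1$, the whole array therefore permits consistent detection only when the extreme eigenvalues already do.

## 4 Change-point tests based on sequential spectra

### 4.1 Testing for breaks below the phase transition

Let $\Phi$ be the standard normal distribution function, and put $z_\beta=\Phi^{-1}(1-\beta)$. In the change-point problem, the profile $\Sigma_0$ below is constant.

**Theorem 4.1.** *Let $\kappa(\Sigma_0)<1$ and $\kappa(\Sigma_1)<1$, and define $D\ge0$ by*
$$D^2=\frac1{2y}\sum_{m=0}^\infty\int_0^1\big(c_m^{\Sigma_1}-c_m^{\Sigma_0}\big)^2dt .$$
*The power of the best spectral test of level $\beta$ for $\Sigma_0$ against $\Sigma_1$ converges to $\Phi(D-z_\beta)$. If $D>0$, this limit is attained by rejecting for large values of $T_n(\Sigma_1)-T_n(\Sigma_0)$. Moreover, $D=0$ if and only if $\bar\Sigma_0(t)$ and $\bar\Sigma_1(t)$ have the same eigenvalues for all $t$.*

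Indeed, by Theorem 3.1 and Le Cam's third lemma, $\log(L_n(\Sigma_1)/L_n(\Sigma_0))$ is asymptotically $N(\mp D^2/2,D^2)$ under the two hypotheses. The Neyman–Pearson lemma gives the first two claims, and (3.2) gives the third.

**Remark 4.1 (the direction of time).** Let $M=1$, and let a spike switch on at time $\tau\in(0,1)$, so that $\Delta(t)=\theta\,1\{t>\tau\}$ with $\theta>0$. Then $\kappa=\theta(1-\tau)/\sqrt y$. For the same sample in reverse order, $\kappa=\theta\sqrt{(1-\tau)/y}$. Hence, when
$$\sqrt{\frac y{1-\tau}}\le\theta<\frac{\sqrt y}{1-\tau},$$
no spectral test distinguishes the break from $\mathbb P_0$ consistently, but a spectral test on the reversed sample does.

**Remark 4.2 (invisible changes).** Let $\Sigma_0$ be constant, subcritical and not a multiple of $I$. Let $O_t$ be a sufficiently slow smooth path of rotations that moves $\Sigma_0$. Then $\Sigma_1(t)=\frac d{dt}(tO_t\Sigma_0O_t^\top)$ is a non-constant profile with $D=0$. No spectral test has asymptotic power above its level against it.

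### 4.2 Local changes of a supercritical spike

Let $M=1$ and $\alpha>1+\sqrt y$, and write $\mathbb P_\alpha$ for the constant profile $\alpha$. The outlier appears at time $t_c=y/(\alpha-1)^2<1$. Put $\rho(t)=(1-t_c/t)_+$.

Let $h$ be piecewise Lipschitz with $\int_0^1h=0$ and $\int_0^1h^2>0$. Let $\mathbb P^h$ be the model in which
$$\operatorname{Var}(\xi_i)=\alpha\big(1+h(i/n)/\sqrt n\big),$$
so that $\alpha$ remains the average size of the spike. Define
$$\bar h(t)=\frac1t\int_0^th,\qquad\check h=h-\bar h,\qquad \mathcal I(h)=\frac12\int_0^1\rho(t)^2\,\check h(t)^2\,dt .$$
Since $h^2-\check h^2=(t\bar h^2)'$, we have $\int_0^1\check h^2=\int_0^1h^2$.

As in [10], we estimate the spike by inverting the limit of the outlier. If $n\lambda_{k,1}>(\sqrt k+\sqrt p)^2$, let $\hat\alpha_k$ be the larger solution $a$ of $n\lambda_{k,1}=ka+pa/(a-1)$. Otherwise let $\hat\alpha_k=1$. Set
$$W_n(t_0)=\frac1{2\sqrt n}\sum_{nt_0\le k\le n}(\rho\check h)(k/n)\left\{\frac{n(\lambda_{k,1}-\lambda_{k-1,1})}{\hat\alpha_k}-1\right\}.$$
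For comparison, let $w\in\mathbb R^n$ be the leading unit eigenvector of $X_nX_n^\top$, which is the normalized vector of first principal component scores. Set $\widetilde W_n=\frac{\sqrt n}2\sum_ih(i/n)w(i)^2$.

**Theorem 4.2.** *(a) There is a sequence $t_n\downarrow t_c$ such that, under $\mathbb P_\alpha$,*
$$\log\frac{d\mathbb P^h}{d\mathbb P_\alpha}\Big|_{\mathcal G_n}=W_n(t_n)-\tfrac12\mathcal I(h)+o_{\mathbb P}(1),\qquad W_n(t_n)\xrightarrow{\mathcal D}N(0,\mathcal I(h)).$$
*Thus the best spectral test of level $\beta$ has limiting power $\Phi(\sqrt{\mathcal I(h)}-z_\beta)$, and a test using only $(\lambda_{k,1})_k$ attains it.*

*(b) The test of asymptotic level $\beta$ that rejects for large $\widetilde W_n$ has limiting power $\Phi\big(\widetilde{\mathcal I}(h)^{1/2}-z_\beta\big)$, where*
$$\widetilde{\mathcal I}(h)=\tfrac12\rho(1)^2\int_0^1h^2>\mathcal I(h).$$

**Remark 4.3.** For a single break at $\tau$, the function $\check h(t)$ is proportional to $t^{-1}1\{t>\tau\}$. With $\varrho=\rho(\tau)/\rho(1)$, integration gives
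$$\frac{\mathcal I(h)}{\widetilde{\mathcal I}(h)}=\begin{cases}\dfrac{1+\varrho+\varrho^2}3,&\tau\ge t_c,\\[2mm]\dfrac{\tau(1-t_c)}{3t_c(1-\tau)},&\tau\le t_c.\end{cases}$$
For fixed $\tau$, the ratio tends to $1$ as $\alpha\to\infty$. It is at most $1/3$ when $\tau\le t_c$.

We do not treat non-Gaussian data, or null hypotheses in which a supercritical spike is accompanied by further spikes.

## 5 Proofs of Main Theorems

### 5.1 Outline for the proof of Theorem 3.1

By (2.1), each step reveals the vector $g_k=(g_{k,j})_j$ only up to signs. If the $u_{k,j}$ are small, the loss of the signs erases the off-diagonal part of the covariance of $g_k$ (Lemma A.1). The likelihood of a step then depends on the past only through the conditional means $\mathbb E[u_{k,j}u_{k,j}^\top\mid\mathcal G_k]$.

The main difficulty is to find these means given the entire past array. We do this by counting entropy. The signs discarded at each step remove a definite amount of relative entropy. To leading order, what remains is the least amount compatible with the mean of $V^\top S_kV$, and this determines the conditional means. The comparison with a product measure is in the spirit of Yau's relative entropy method [21]. We then sum the steps by the Hellinger criterion of Kabanov, Liptser and Shiryaev (see [12, Chapter V]), whose short proof we include.

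In Sections 5.2 and 5.3, $\mathbb E$ refers to $\mathbb P_\Sigma$. Constants $c,C>0$ do not depend on $n$, $k$ or $j$, and $n$ is large.

### 5.2 Proof of Theorem 3.1

The key result is the following. It is proved in Section 5.3.

**Theorem 5.1.** *Let $\kappa(\Sigma)<1$, $t\in(0,1]$ and $k=\lfloor nt\rfloor$. Then*
$$\frac1p\sum_{j=1}^p\mathbb E\Big\|p\,\mathbb E\big[u_{k,j}u_{k,j}^\top\mid\mathcal G_k\big]-F_{k/n}(\lambda_{k,j})\Big\|^2\to0 .$$

*Proof of Theorem 3.1(a).*

**Step 1: an auxiliary model.** Put $a_{k,j}=q_k(\lambda_{k,j})/p$, so that $|a_{k,j}|\le C/n$. Let $\mathbb Q$ be the law under which $x_{k+1}$, given the past, is $N(0,I+q_k(S_k)/p)$. Its likelihood ratio $L_n^{\mathbb Q}$ with respect to $\mathbb P_0$ satisfies
$$\log L_n^{\mathbb Q}=\frac12\sum_{k,j}\Big\{\frac{a_{k,j}}{1+a_{k,j}}g_{k,j}^2-\log(1+a_{k,j})\Big\},$$
and is $\mathcal G_n$-measurable by (2.1). Under $\mathbb P_0$, the vector $g_k$ is standard Gaussian and independent of the past. Taylor expansion gives
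$$\log L_n^{\mathbb Q}=T_n-\frac14\sum_{k,j}a_{k,j}^2+o_{\mathbb P}(1),\qquad T_n=\frac12\sum_{k,j}a_{k,j}(g_{k,j}^2-1).$$

Here $T_n$ is a martingale whose increments have fourth moments $O(n^{-2})$. Let primes refer to a second profile. Write $q_k$ and $q'_k$ in eigenbases of $\bar\Delta$ and $\bar\Delta'$. By the Marčenko–Pastur theorem, Lemmas 6.1 and 6.2, and bounded convergence, the predictable covariation satisfies
$$\frac12\sum_{k,j}a_{k,j}a'_{k,j}\xrightarrow{\mathbb P}\frac1{2y}\int_0^1\sum_{l,l'=1}^M\frac{\Delta_{ll}(t)\,\Delta'_{l'l'}(t)}{1-\gamma_l(t)\gamma'_{l'}(t)}\,dt=\langle\Sigma,\Sigma'\rangle,$$
where $\gamma_l$ and $\gamma'_{l'}$ are the eigenvalues of $\Gamma$ and $\Gamma'$. The martingale central limit theorem now proves (a) with $L_n^{\mathbb Q}$ in place of $L_n$.

It remains to show that $\mathbb P_\Sigma-\mathbb Q\to0$ in total variation on $\mathcal G_n$. This gives $L_n-L_n^{\mathbb Q}\to0$ in $L^1(\mathbb P_0)$. Since $\log L_n^{\mathbb Q}$ is tight, the logarithms then differ by $o_{\mathbb P}(1)$. Contiguity follows from Le Cam's first lemma.

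**Step 2: comparison of one transition.** Let $\mathsf h_k^2$ be one minus the Hellinger affinity of the conditional laws of $\Lambda_{k+1}$ given $\mathcal G_k$ under $\mathbb P_\Sigma$ and $\mathbb Q$. Multiply the coordinates of $g_k$ by independent random signs. Let $\ell$ and $\ell^{\mathbb Q}$ be the two conditional densities of the resulting vector with respect to $\nu=N(0,I_p)$. By (2.1) and data processing,
$$2\mathsf h_k^2\le\int\big(\sqrt\ell-\sqrt{\ell^{\mathbb Q}}\big)^2d\nu .$$

We drop the index $k$ and write $\Delta=\Delta((k+1)/n)$. Let $U$ be the matrix with rows $u_j^\top$. Under $\mathbb P_\Sigma$, given $\mathcal G_k$ and $U$, the vector $g$ is $N(0,I+U\Delta U^\top)$. Lemma A.1, Lemma 6.3 and Jensen's inequality yield
$$\ell=1+\frac12\sum_j\mathbb E[u_j^\top\Delta u_j\mid\mathcal G_k]\,(g_j^2-1)+\mathcal R'+\mathcal R'',$$
with $\mathbb E\|\mathcal R'\|_{L^2(\nu)}^2+\mathbb E\|\mathcal R''\|_{L^1(\nu)}\le Cn^{-2}$.

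The orthogonal projection of $\ell^{\mathbb Q}$ onto the polynomials of degree at most two is $1+\frac12\sum_ja_j(g_j^2-1)$. Its squared norm is $1+\frac12\sum_ja_j^2$, whereas $\|\ell^{\mathbb Q}\|_2^2=\prod_j(1-a_j^2)^{-1/2}$. So the remainder has squared norm $O(n^{-2})$. The sum $\sum_ja_j(g_j^2-1)$ has fourth moment $O(n^{-2})$. By Markov's inequality, $\nu(\ell^{\mathbb Q}<1/2)\le Cn^{-2}$.

Consequently, $\ell-\ell^{\mathbb Q}=\mathcal R+\mathcal R''$ with $\mathbb E\|\mathcal R\|_2^2\le C(\delta_k+n^{-2})$, where
$$\delta_k=\mathbb E\sum_j\big(\mathbb E[u_j^\top\Delta u_j\mid\mathcal G_k]-a_j\big)^2 .$$
The quantity $(\sqrt\ell-\sqrt{\ell^{\mathbb Q}})^2$ is bounded both by $|\ell-\ell^{\mathbb Q}|$ and by $(\ell-\ell^{\mathbb Q})^2/\ell^{\mathbb Q}$. It is therefore at most $8\mathcal R^2+2|\mathcal R''|+1\{\ell^{\mathbb Q}<1/2\}$. This gives $\mathbb E\mathsf h_k^2\le C(\delta_k+n^{-2})$.

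Lemma 6.3 gives $n\delta_k\le C$ for all $k$, and Theorem 5.1 gives $n\delta_{\lfloor nt\rfloor}\to0$ for $0<t<1$. By bounded convergence,
$$\sum_{k<n}\mathbb E\mathsf h_k^2\to0.\tag{5.1}$$

**Step 3: total variation.** Let $Y_k^2$ be the density of $\mathbb Q$ with respect to $\mathbb P_\Sigma$ on $\mathcal G_k$, with $Y_k>0$. Then $\mathbb E[Y_{k+1}\mid\mathcal G_k]=(1-\mathsf h_k^2)Y_k$. Let $k^*=\min\{k:Y_k\ge2\}\wedge n$. We have $\mathbb EY_{k^*}^2=1$ and, by (5.1),
$$0\le1-\mathbb EY_{k^*}=\mathbb E\sum_{k<k^*}Y_k\mathsf h_k^2\le2\sum_{k<n}\mathbb E\mathsf h_k^2\to0 .$$
Hence $Y_{k^*}\to1$ in $L^2$. It follows that $\mathbb P_\Sigma(k^*<n)\to0$ and $Y_n\to1$ in probability. The total variation distance $\mathbb E(1-Y_n^2)_+$ thus tends to zero. ∎

*Proof of Theorem 3.1(b).* Let $t_1>0$ be the first time at which $\|\Gamma(t_1)\|=1$. For $s<t_1$, let $\Sigma^s$ equal $\Sigma$ on $[0,s]$ and $I$ afterwards. Then $\kappa(\Sigma^s)<1$. Put $\sigma_s^2=\langle\Sigma^s,\Sigma^s\rangle$. Integrating (3.2) and applying the Cauchy–Schwarz inequality gives
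$$\sigma_s^2=\frac1{2y}\sum_{m\ge0}\int_0^s(c_m^\Sigma)^2dt\ge\sum_{m\ge0}\frac{(\operatorname{tr}\Gamma(s)^{m+1})^2}{2(m+1)}=-\frac12\sum_{l,l'}\log\big(1-\gamma_l(s)\gamma_{l'}(s)\big).$$
Every logarithm is at most $\log2$, and the smallest tends to $-\infty$ as $s\uparrow t_1$. Thus $\sigma_s\to\infty$.

The statistic $T_n(\Sigma^s)$ involves only the $x_i$ with $i\le ns$, so it has the same law under $\mathbb P_\Sigma$ and $\mathbb P_{\Sigma^s}$. By (a) and Le Cam's third lemma, its limit is $N(0,\sigma_s^2)$ under $\mathbb P_0$ and $N(\sigma_s^2,\sigma_s^2)$ under $\mathbb P_\Sigma$. Both errors of the test $T_n(\Sigma^s)>\sigma_s^2/2$ therefore converge to $\Phi(-\sigma_s/2)$. Letting $s\uparrow t_1$ slowly with $n$ completes the proof. ∎

### 5.3 Proof of Theorem 5.1

Write $\mathrm{KL}$ for relative entropy, and put
$$d(A,B)=\mathrm{KL}\big(N(0,A)\,\|\,N(0,B)\big)=\tfrac12\big\{\operatorname{tr}B^{-1}A-M-\log\det B^{-1}A\big\}.$$
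Let $J_k$ be the relative entropy of the law of $(\Lambda_1,\dots,\Lambda_k,S_k)$ under $\mathbb P_\Sigma$ with respect to its law under $\mathbb P_0$.

#### 5.3.1 The entropy lost with the signs

**Theorem 5.2.** *If $\kappa(\Sigma)<1$, then $\limsup_nJ_{\lfloor nt\rfloor}/n\le t\,d(\bar\Sigma(t),I)$ for every $t\in(0,1]$.*

*Proof.* Let $P$ and $P_0$ be the laws of $(\Lambda_1,\dots,\Lambda_k,S_k,x_k)$ under $\mathbb P_\Sigma$ and $\mathbb P_0$. This tuple is in bijection with $(\Lambda_1,\dots,\Lambda_{k-1},S_{k-1},x_k)$. Since $x_k$ is independent of the past,
$$\mathrm{KL}(P\|P_0)=J_{k-1}+d(\Sigma(k/n),I).$$

The reflections $R_\epsilon$ of Lemma 6.4 act on the tuple by $x_k\mapsto R_\epsilon x_k$, and they preserve $P_0$. Let $\tilde P$ be the average of $P$ over this finite group. The density $d\tilde P/dP_0$ is invariant, so its logarithm has the same mean under $P$ and $\tilde P$. Therefore
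$$\mathrm{KL}(P\|P_0)=\mathrm{KL}(P\|\tilde P)+\mathrm{KL}(\tilde P\|P_0).$$
Let $\tilde\xi_k=V^\top R_\epsilon x_k$, with $\epsilon$ uniform and independent of the data. By data processing, the two terms on the right are at least $\mathrm{KL}(\mathcal L(\xi_k)\|\mathcal L(\tilde\xi_k))$ and $J_k$, respectively. Thus
$$J_k\le J_{k-1}+d(\Sigma(k/n),I)-\mathrm{KL}\big(\mathcal L(\xi_k)\,\|\,\mathcal L(\tilde\xi_k)\big).\tag{5.2}$$

We claim that $\tilde\xi_k\to N(0,\bar\Sigma(s))$ in law when $k/n\to s>0$. The vector $\tilde\xi_k^\top$ is the last row of $\tilde\Xi=X_kR_\epsilon V$. We have
$$\tilde\Xi^\top\tilde\Xi=r_k,\qquad \Xi_k^\top\tilde\Xi=n\sum_{j\le k\wedge p}\epsilon_j\lambda_{k,j}u_{k,j}u_{k,j}^\top=O_{\mathbb P}(\sqrt n),$$
where the last bound follows from Lemma 6.3 by taking the second moment in $\epsilon$. Also $r_k/k\to\bar\Sigma(s)$ in probability.

Let $\Pi=\Xi_kr_k^{-1}\Xi_k^\top$. Given $\Xi_k$, the law of $X_k$ is invariant under left multiplication by orthogonal matrices $O$ with $O\Xi_k=\Xi_k$. Such a multiplication leaves $S_k$ and $R_\epsilon$ unchanged, and maps $\tilde\Xi$ to $O\tilde\Xi$. Hence $\tilde\Xi$ has the law of
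$$\Xi_kr_k^{-1}\Xi_k^\top\tilde\Xi+\Omega\,\big(r_k-\tilde\Xi^\top\Pi\tilde\Xi\big)^{1/2},$$
where $\Omega$ is a conditionally uniform orthonormal $M$-frame in $\ker\Pi$. The last row of the first term is $o_{\mathbb P}(1)$. The matrix under the square root is $k(\bar\Sigma(s)+o_{\mathbb P}(1))$. Since $\Pi_{kk}=o_{\mathbb P}(1)$, the last row of $\sqrt k\,\Omega$ converges in law to $N(0,I_M)$. This proves the claim.

Relative entropy is jointly lower semicontinuous under weak convergence. Summing (5.2) and applying Fatou's lemma, we get
$$\limsup_n\frac{J_{\lfloor nt\rfloor}}n\le\int_0^t\big\{d(\Sigma(s),I)-d(\Sigma(s),\bar\Sigma(s))\big\}ds .$$
The integrand equals $\frac12\{\operatorname{tr}\Sigma-\operatorname{tr}\bar\Sigma^{-1}\Sigma-\log\det\bar\Sigma\}$. As $s\bar\Sigma'=\Sigma-\bar\Sigma$, this is the derivative of $s\,d(\bar\Sigma(s),I)$. ∎

#### 5.3.2 The conditional means

*Proof of Theorem 5.1.* Let $A$ be an independent $M\times M$ standard Wishart matrix with $p$ degrees of freedom. Put
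$$z_j=A^{1/2}u_{k,j},\qquad C_j=\mathbb E[z_jz_j^\top\mid\mathcal G_k],\qquad F_j=F_{k/n}(\lambda_{k,j}).$$
By Lemma 6.3, all moments of $z_j$ are bounded, and
$$\max_j\mathbb E\big\|z_jz_j^\top-p\,u_{k,j}u_{k,j}^\top\big\|^2\to0.\tag{5.3}$$

Under $\mathbb P_0$, the eigenbasis of $S_k$ is Haar distributed and independent of $\mathcal G_k$. By the polar decomposition of a Gaussian matrix, the $z_j$ are then i.i.d. $N(0,I_M)$ and independent of $\mathcal G_k$. Under both measures, the $z_j$ are generated from $S_k$ by the same kernel. Data processing and the chain rule give
$$J_k\ge\mathbb E\,\mathrm{KL}\big(\mathcal L(z_1,\dots,z_p\mid\mathcal G_k)\,\|\,N(0,I_M)^{\otimes p}\big)\ge\sum_j\mathbb E\,d(C_j,I).$$
The second inequality uses superadditivity relative to a product measure, and the fact that the centered Gaussian minimizes $\mathrm{KL}(\cdot\,\|\,N(0,I))$ for given second moments. The definition of $d$ turns this into
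$$\sum_j\mathbb E\,d(C_j,F_j)\le J_k+\frac12\sum_j\mathbb E\log\det F_j-\frac12\sum_j\mathbb E\,z_j^\top(I-F_j^{-1})z_j.\tag{5.4}$$

By the Marčenko–Pastur theorem and Lemmas 6.1 and 6.2, the middle term on the right is $-nt\,d(\bar\Sigma(t),I)+o(n)$.

For the last term, note that $\sum_ju_{k,j}u_{k,j}^\top=I$ and $\sum_j\lambda_{k,j}u_{k,j}u_{k,j}^\top=r_k/n$. By (5.3) and Lemma 6.2, the last sum equals, up to $o(n)$,
$$p\sum_j\mathbb E\,u_{k,j}^\top\big(I-H_t(\lambda_{k,j})\big)u_{k,j}=\frac py\operatorname{tr}\Big[\bar\Delta(t)\bar\Sigma(t)^{-1}\Big(\frac{\mathbb Er_k}n-t\bar\Sigma(t)\Big)\Big]=o(n).$$

Theorem 5.2 now shows that the left side of (5.4) is $o(n)$. By (3.1), the $F_j$ lie in a compact set of positive definite matrices. Hence $C_j-F_j\to0$ in probability for a uniformly random index $j$. The $C_j$ are bounded in $L^4$, so the convergence also holds in $L^2$. Together with (5.3), this proves the theorem. ∎

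### 5.4 Proof of Theorem 4.2

We work under $\mathbb P_\alpha$. The log-likelihood ratio of the full data is
$$Z_n-\frac14\int_0^1h^2+o_{\mathbb P}(1),\qquad Z_n=\frac1{2\sqrt n}\sum_ih(i/n)\zeta_i,\qquad\zeta_i=\frac{\xi_i^2}\alpha-1 .$$
As in the theory of information loss of Le Cam and Yang [17], the task is to find the conditional law of $Z_n$ given what is observed. We do so by running time backwards.

Here we choose $e_{k,j}$, $j\le k\wedge p$, as measurable functions of $S_k$. The $\sigma$-fields $\mathcal B_k=\sigma(S_k,x_{k+1},\dots,x_n)$ increase as $k$ decreases. Write
$$e_{k,j}^\top x_k=\sqrt{n\lambda_{k,j}}\,\omega_{k,j},\qquad b_{k,j}=\sqrt{n\lambda_{k,j}/r_k}\;u_{k,j}.$$
The $b_{k,j}$ form a $\mathcal B_k$-measurable unit vector. By Lemma 6.4, the $\omega_{k,j}$ are coordinates of a uniform unit vector in $\mathbb R^k$ that is independent of $\mathcal B_k$. For $p<j\le k$ we set $\lambda_{k,j}=b_{k,j}=0$. The corresponding $\omega_{k,j}$ enter only through the sum of their squares.

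With $G_k=X_kX_k^\top/n$, Cramer's rule gives
$$\frac{\det(z-G_{k-1})}{\det(z-G_k)}=\sum_{j=1}^k\frac{\omega_{k,j}^2}{z-\lambda_{k,j}}.\tag{5.5}$$
In particular, $\omega_{k,j}^2$ is $\mathcal G_k$-measurable for $j\le k\wedge p$.

**Step 1: a backward martingale.** Put
$$D_k=k\xi_k^2/r_k-1=k\Big(\sum_jb_{k,j}\omega_{k,j}\Big)^2-1 .$$
Given $\mathcal B_k$, this variable is centered and has bounded moments. The mean $\bar\zeta_k=k^{-1}\sum_{i\le k}\zeta_i$ is $\mathcal B_k$-measurable, and $\zeta_k-\bar\zeta_k=D_k+D_k\bar\zeta_k$. The variables $D_k\bar\zeta_k$ are orthogonal, with variances $O(1/k)$. Moreover,
$$\sum_k\check h(k/n)(\zeta_k-\bar\zeta_k)=\sum_i\zeta_i\Big\{\check h(i/n)-\sum_{k\ge i}\frac{\check h(k/n)}k\Big\}.$$
The function $\check h$ has bounded variation, $\bar h'=\check h/t$ and $\bar h(1)=0$. So the expression in braces is $h(i/n)+O(1/i)$. It follows that
$$Z_n=\frac1{2\sqrt n}\sum_k\check h(k/n)D_k+o_{\mathbb P}(1).\tag{5.6}$$

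**Step 2: overlaps.** If $k/n\to t\in(0,1]\setminus\{t_c\}$, then
$$\sum_j\big(b_{k,j}^2-\rho(t)1\{j=1\}\big)^2\xrightarrow{\mathbb P}0.\tag{5.7}$$
This is standard (compare [4, 20]), and we recall the argument. The $b_{k,j}$ are the coordinates of $\Xi_k/|\Xi_k|$ in an eigenbasis of $G_k=(N_kN_k^\top+\Xi_k\Xi_k^\top)/n$. By the Sherman–Morrison formula and the independence of $\Xi_k$ and $N_k$,
$$\sum_j\frac{b_{k,j}^2}{z-\lambda_{k,j}}\xrightarrow{\mathbb P}\frac1{1/s(z)-t\alpha}\qquad(z\notin\mathbb R),$$
with $s$ as in (6.1).

An atom of the limiting measure at $x$ requires $s(x+\mathrm i0)=1/(t\alpha)$. By (6.1), this forces $x=\phi_t(\alpha)$, which lies to the right of $\mathcal K_t$. On that half-line, $s$ decreases from $1/(t+\sqrt{ty})$ to $0$. So there is an atom exactly when $t>t_c$, and its mass is $-s^2\,dz/ds=\rho(t)$. By interlacing, $\lambda_{k,2}\le\|N_k\|^2/n\to\max\mathcal K_t$, so only $j=1$ contributes to the atom. The rest of the limit is atomless, which gives (5.7).

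**Step 3: the observed and the hidden part.** Split $D_k=D_k'+D_k''$, where
$$D'_k=\sum_jb_{k,j}^2(k\omega_{k,j}^2-1),\qquad D_k''=k\sum_{j\ne l}b_{k,j}b_{k,l}\,\omega_{k,j}\omega_{k,l}.$$
For constants $c_j$, the variance of $\sum_jc_jk\omega_{k,j}^2$ is at most $2\sum_jc_j^2$. By orthogonality and (5.7), the contribution of the $D'_k$ to (5.6) is $W_n^\circ+o_{\mathbb P}(1)$, where
$$W_n^\circ=\frac1{2\sqrt n}\sum_k(\rho\check h)(k/n)\,(k\omega_{k,1}^2-1).$$
This is a $\mathcal G_n$-measurable sum of independent variables, and it converges in law to $N(0,\mathcal I(h))$.

Let $Z_n''$ be the contribution of the $D_k''$. The $\sigma$-fields $\mathcal H_k=\mathcal B_k\vee\mathcal G_k$ increase as $k$ decreases, and all of them contain $\mathcal G_n$. By Lemma 6.4, the signs of the $\omega_{k,j}$, $j\le k\wedge p$, are independent and uniform given $\mathcal H_k$. So the $D_k''$ are martingale differences for this backward filtration, with conditional variances
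$$v_k=2k^2\sum_{j\neq l}b_{k,j}^2b_{k,l}^2\,\omega_{k,j}^2\omega_{k,l}^2,\qquad\mathbb E[v_k\mid\mathcal B_k]=\frac{2k}{k+2}\Big(1-\sum_jb_{k,j}^4\Big).$$
The differences $v_k-\mathbb E[v_k\mid\mathcal B_k]$ are orthogonal and bounded in $L^2$. By (5.7),
$$\frac1{4n}\sum_k\check h(k/n)^2v_k\xrightarrow{\mathbb P}\frac12\int_0^1\check h^2(1-\rho^2)=\frac12\int_0^1h^2-\mathcal I(h)=:\varsigma^2 .$$
Also $n^{-2}\sum_k\mathbb E(D_k'')^4\to0$. By Markov's inequality, both conditions continue to hold, in probability, under the conditional law given $\mathcal G_n$. By the martingale central limit theorem, the conditional law of $Z_n''$ given $\mathcal G_n$ converges in probability to $N(0,\varsigma^2)$.

The likelihood ratio $L_n$ on $\mathcal G_n$ is the conditional expectation of the full likelihood ratio. Truncating the exponential, we obtain
$$L_n=e^{W_n^\circ-\frac14\int h^2}\,\mathbb E\big[e^{Z_n''+o_{\mathbb P}(1)}\mid\mathcal G_n\big]\ge e^{W_n^\circ-\mathcal I(h)/2}\,(1-o_{\mathbb P}(1)).$$
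Let $(L,L')$ be a subsequential limit in law of $(L_n,e^{W_n^\circ-\mathcal I(h)/2})$. Then $L\ge L'$ and $\mathbb EL\le1=\mathbb EL'$, so $L=L'$. Thus
$$\log L_n=W_n^\circ-\tfrac12\mathcal I(h)+o_{\mathbb P}(1).$$

**Step 4: passage to the largest eigenvalue.** Fix $t_0\in(t_c,1)$ and $0<\varepsilon<1/12$. For $k\ge nt_0$, put
$$m_k=\frac1k\sum_{j=2}^k\frac1{\lambda_{k,1}-\lambda_{k,j}},\qquad\chi_k=\sum_{j=2}^k\frac{\omega_{k,j}^2-1/k}{\lambda_{k,1}-\lambda_{k,j}}.$$
By (F1) and concentration of measure, the following bounds hold for all these $k$ with probability tending to one:
$$\|N_k\|^2/n+c\le\lambda_{k-1,1}\le\lambda_{k,1}=\phi_{k/n}(\alpha)+o(1),\qquad k\omega_{k,1}^2\le n^\varepsilon,\qquad|\chi_k|\le n^{-1/2+\varepsilon}.$$
Setting $z=\lambda_{k-1,1}$ in (5.5) gives
$$\frac{\omega_{k,1}^2}{\lambda_{k,1}-\lambda_{k-1,1}}=\sum_{j\ge2}\frac{\omega_{k,j}^2}{\lambda_{k-1,1}-\lambda_{k,j}} .$$
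The right side is bounded below, so $\lambda_{k,1}-\lambda_{k-1,1}=O(n^{-1+\varepsilon})$. Hence the right side equals $m_k+\chi_k+O(n^{-1+\varepsilon})$.

By interlacing, $m_k=k^{-1}\operatorname{tr}(\lambda_{k,1}-N_kN_k^\top/n)^{-1}+O(1/n)$. Apply (F2) at $z=\lambda_{k,1}+\mathrm in^{-1/3}$. Away from the spectrum, moving $z$ to the real axis changes the real parts of both transforms by $O(n^{-2/3})$. In view of (6.1) and the definition of $\hat\alpha_k$, this gives $m_k=n/(k\hat\alpha_k)+O(n^{-2/3+\varepsilon})$. Altogether,
$$\frac{n(\lambda_{k,1}-\lambda_{k-1,1})}{\hat\alpha_k}=k\omega_{k,1}^2-\frac{k\omega_{k,1}^2\chi_k}{m_k}+O(n^{-2/3+2\varepsilon}).$$

On the $\mathcal B_k$-measurable event $\{\lambda_{k,2}+c\le\lambda_{k,1}\le C\}$, the middle term has conditional mean $O(1/n)$ and conditional second moment $O(1/n)$. Its sum with bounded weights is therefore $O_{\mathbb P}(1)$. So $W_n(t_0)$ differs by $o_{\mathbb P}(1)$ from the part of $W_n^\circ$ with $k\ge nt_0$. The remaining part has limiting variance $\frac12\int_{t_c}^{t_0}\rho^2\check h^2$. Letting $t_0\downarrow t_c$ slowly proves the expansion in (a). The power statement follows as for Theorem 4.1.

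**Step 5: proof of (b).** Given $\Xi_n$ and $w^\top\Xi_n$, the component of $w$ orthogonal to $\Xi_n$ has a uniform direction. Let $f=\Xi_n/\sqrt\alpha$, and let $f'$ be an independent standard Gaussian vector in $\mathbb R^n$. By (5.7), we may realize $w$, up to sign, as
$$\sqrt n\,w=\big(\sqrt{\rho(1)}+o_{\mathbb P}(1)\big)f+\big(\sqrt{1-\rho(1)}+o_{\mathbb P}(1)\big)f',$$
with scalar error terms. Since $\sum_ih(i/n)=O(1)$, the $h$-weighted sums of $f_i^2$, $f_if_i'$ and $f_i'^2$ are $O_{\mathbb P}(\sqrt n)$. Hence
$$\widetilde W_n=\frac1{2\sqrt n}\sum_ih(i/n)\Big\{\big(\sqrt{\rho(1)}f_i+\sqrt{1-\rho(1)}f_i'\big)^2-1\Big\}+o_{\mathbb P}(1).$$
So $(\widetilde W_n,Z_n)$ is asymptotically centered Gaussian, with both variances $\frac12\int h^2$ and correlation $\rho(1)$. Le Cam's third lemma gives the stated power. The strict inequality holds because $\int\check h^2=\int h^2$ and $\rho(t)<\rho(1)$ for $t<1$. ∎

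## 6 Auxiliary Results

Besides the Marčenko–Pastur theorem, we use two published results. Let $s(z)$ be the limit of $k^{-1}\operatorname{tr}(z-N_kN_k^\top/n)^{-1}$ as $k/n\to t$. It solves
$$z=\frac1s+\frac y{1-ts}.\tag{6.1}$$

**(F1)** [2, Theorems 1.1–1.3]. Let $\Delta$ be constant and $k/n\to t>0$. Each eigenvalue $\theta$ of $\Delta$ with $|\theta|>\sqrt{y/t}$ produces an extreme eigenvalue of $S_k$ converging to $\phi_t(1+\theta)$. The largest and smallest of the remaining nonzero eigenvalues converge to $(\sqrt t\pm\sqrt y)^2$.

**(F2)** [5, Theorem 2.4 and Remark 2.6]. Fix $c,\varepsilon,K>0$, let $cn\le k\le n$, and take $(t,y)=(k/n,(p-M)/n)$ in (6.1). For large $n$, with probability at least $1-n^{-K}$,
$$\big|k^{-1}\operatorname{tr}(z-N_kN_k^\top/n)^{-1}-s(z)\big|\le\frac{n^\varepsilon}{n\operatorname{Im}z}$$
for all $z$ with $c\le|z|\le1/c$ and $\operatorname{Im}z\ge n^{-1+c}$.

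The following lemmas are proved in Appendix B.

**Lemma 6.1.** *Let $t>0$. For $\theta>-1$ with $t\theta^2<y$, put $f_\theta(\lambda)=\big(1+\frac{t\theta}y-\frac{\theta\lambda}{y(1+\theta)}\big)^{-1}$. Then*
$$\int f_\theta f_{\theta'}\,d\mu_t=\frac1{1-t\theta\theta'/y},\qquad\int\log f_\theta\,d\mu_t=-\frac ty\big\{\theta-\log(1+\theta)\big\}.$$

**Lemma 6.2.** *If $\kappa(\Sigma)<1$ and $\delta>0$, then $\mathbb P_\Sigma\big(\max_j\operatorname{dist}(\lambda_{k,j},\mathcal K_{k/n})>\delta\big)\le Ce^{-cn}$ for all $k\le n$.*

**Lemma 6.3.** *If $\kappa(\Sigma)<1$ and $m\in\mathbb N$, then under $\mathbb P_\Sigma$*
$$\mathbb E|u_{k,j}|^{2m}\le C_mn^{-m}\quad(\sqrt n\le k\le n),\qquad\mathbb E\Big(\sum_j|u_{k,j}|^4\Big)^m\le C_mn^{-m}\quad(0\le k\le n).$$

**Lemma 6.4.** *For $\epsilon\in\{\pm1\}^{k\wedge p}$, let $R_\epsilon=I-2\sum_{j:\epsilon_j=-1}e_{k,j}e_{k,j}^\top$. This matrix is almost surely a function of $S_k$, and the map $X_k\mapsto X_kR_\epsilon$ leaves $S_k$ and $\Lambda_1,\dots,\Lambda_k$ unchanged.*

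*If the profile is constant, the map also preserves the law of $X_k$. In that case, $X_k=\sum_{j\le k\wedge p}\sqrt{n\lambda_{k,j}}\,w_je_{k,j}^\top$, where $(w_j)$ is a uniform orthonormal frame in $\mathbb R^k$, independent of $S_k$ and its eigenbasis.*

## Appendix A: A Gaussian vector observed up to signs

**Lemma A.1.** *Let $I+\Delta$ range over a compact set of positive definite $M\times M$ matrices. Let $U$ be a $p\times M$ matrix with orthonormal columns and rows $u_j^\top$, and put $\iota=\sum_j|u_j|^4$. Multiply the coordinates of an $N(0,I+U\Delta U^\top)$ vector by independent random signs. The density of the result with respect to $\nu=N(0,I_p)$ is*
$$1+\frac12\sum_j(u_j^\top\Delta u_j)(g_j^2-1)+\mathcal R'(g)+\mathcal R''(g),$$
*where*
$$\|\mathcal R'\|_{L^2(\nu)}^2\le C\big(\iota^2+p^{m_0-2}\iota^{m_0}\big),\qquad\|\mathcal R''\|_{L^1(\nu)}\le Cp^{-2}.$$
*The constant $C$ and the integer $m_0$ depend only on the compact set.*

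*Proof.* Let $\varphi$ be the density of $N(0,I+\Delta)$ with respect to $N(0,I_M)$. For a function $\psi$ on $\mathbb R^M$, define
$$\mathsf S\psi(g)=\mathbb E_\epsilon\,\psi\Big(\sum_j\epsilon_jg_ju_j\Big).$$
The operator $\mathsf S$ is a contraction between the Gaussian $L^1$ spaces and between the Gaussian $L^2$ spaces. The density in question is $\mathsf S\varphi$.

Since $\varphi$ need not be square integrable, put $\varphi_1=\varphi\,1\{|x|^2\le K\log p\}$. Choose $K$ so that $\int(1+|x|^2)(\varphi-\varphi_1)\,dN(0,I_M)\le Cp^{-2}$. As $\varphi(x)\le Ce^{|x|^2/2}$, we have $\|\varphi_1\|_2^2\le\sup\varphi_1\le Cp^{K/2}$.

The function $\varphi_1$ is even, so its Hermite expansion is $\sum_{m\ge0}\psi_{2m}$, with $\psi_{2m}$ of degree $2m$. The coefficients are bounded by absolute moments of $N(0,I+\Delta)$, so $\|\psi_{2m}\|_2\le C_m$. By the choice of $K$, the sum $\psi_0+\psi_2$ is within $Cp^{-2}$ in $L^2$ of $1+\frac12(x^\top\Delta x-\operatorname{tr}\Delta)$. The operator $\mathsf S$ maps this last function to the main term of the lemma. The images of the discrepancy and of $\varphi-\varphi_1$ make up $\mathcal R''$.

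It remains to bound $\mathcal R'=\sum_{m\ge2}\mathsf S\psi_{2m}$. Its terms lie in different Wiener chaoses, so they are orthogonal. If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $B$, then
$$|\mathbb E\,\psi_{2m}(X)\psi_{2m}(X')|\le\|B\|^{2m}\|\psi_{2m}\|_2^2,$$
because conditional expectation acts on the chaos of degree $2m$ as the $2m$-th tensor power of $B$ [13, Chapter 4]. Writing $(\mathsf S\psi_{2m})^2$ with two independent sign vectors, we obtain
$$\|\mathsf S\psi_{2m}\|_2^2\le\|\psi_{2m}\|_2^2\;\mathbb E_\epsilon\|B_\epsilon\|^{2m},\qquad B_\epsilon=\sum_j\epsilon_ju_ju_j^\top .$$
Here $\|B_\epsilon\|\le1$, and Khintchine's inequality gives $\mathbb E_\epsilon\|B_\epsilon\|^{2m}\le C_m\iota^m$.

Fix an integer $m_0\ge K/2+2$. Since $\iota\le M$, the terms with $2\le m<m_0$ contribute at most $C\iota^2$. The others contribute at most $\|\varphi_1\|_2^2\,\mathbb E_\epsilon\|B_\epsilon\|^{2m_0}\le Cp^{m_0-2}\iota^{m_0}$. ∎

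## Appendix B: Proofs of Auxiliary Results

*Proof of Lemma 6.1.* The transform $G(z)=\int(z-\lambda)^{-1}d\mu_t$ solves $z=1/G+t/(1-yG)$. With $\vartheta=\theta/(1+\theta)\neq0$, we have
$$f_\theta(\lambda)=\frac{y/\vartheta}{z_\theta-\lambda},\qquad z_\theta=\frac y\vartheta+\frac t{1-\vartheta}.$$
For small $\theta$ it follows that $G(z_\theta)=\vartheta/y$, that is, $\int f_\theta\,d\mu_t=1$. By analyticity, this holds for all admissible $\theta$.

A direct calculation gives
$$\vartheta'/f_\theta-\vartheta/f_{\theta'}=(\vartheta'-\vartheta)(1-t\theta\theta'/y).$$
Multiplying by $f_\theta f_{\theta'}$ and integrating proves the first formula for $\theta\ne\theta'$. The case $\theta=\theta'$ follows by continuity.

Integrating $f_\theta\cdot f_\theta^{-1}=1$ gives $\int\lambda f_\theta\,d\mu_t=t(1+\theta)$. Therefore
$$\frac d{d\theta}\int\log f_\theta\,d\mu_t=-\int f_\theta\Big(\frac ty-\frac\lambda{y(1+\theta)^2}\Big)d\mu_t=-\frac ty\,\frac\theta{1+\theta}.$$
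Since $f_0=1$, the second formula follows. ∎

*Proof of Lemma 6.2.* Zero eigenvalues occur only when $k<p$, and then $\operatorname{dist}(0,\mathcal K_{k/n})=o(1)$. The singular values of $X_k/\sqrt n$ are $C/\sqrt n$-Lipschitz functions of standard Gaussian variables. By Gaussian concentration and a subsequence argument, it suffices to show the following: if $k/n\to t$, the extreme nonzero eigenvalues converge in probability to $(\sqrt t\pm\sqrt y)^2$.

For $t=0$, this holds because $\|X_kX_k^\top/n-yI_k\|\to0$ in probability.

Let $t>0$. Left multiplication by an orthogonal matrix depending on $\Xi_k$ turns $\Xi_k$ into $(r_k^{1/2},0)^\top$. It leaves $N_k$ standard Gaussian and independent of $r_k$. We have $r_k/k\to\bar\Sigma(t)$ in probability, both for the given profile and for the constant profile $\bar\Sigma(t)$. By Weyl's inequality, the singular values of $X_k/\sqrt n$ in the two models can be coupled to within $o_{\mathbb P}(1)$. Since $\|\bar\Delta(t)\|<\sqrt{y/t}$, the claim follows from (F1). ∎

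*Proof of Lemma 6.3.* First let $k\ge\sqrt n$. Write $e_{k,j}=(u^\top,v^\top)^\top$ and $\lambda=\lambda_{k,j}$, and put $B_i=I-\Sigma(i/n)^{-1}$. The density of the data is proportional to
$$\exp\Big(-\frac12\sum_i|x_i|^2+\frac12\sum_i\xi_i^\top B_i\xi_i\Big).$$

Rotate all observations in the plane spanned by the $l$-th coordinate of $\xi$ and the $l'$-th coordinate of $\eta$. This preserves Lebesgue measure and rotates the conditional law of $e_{k,j}$ accordingly. Differentiating in the angle gives, for every polynomial $\psi$,
$$\mathbb E\big[(u_l\partial_{v_{l'}}-v_{l'}\partial_{u_l})\psi(u,v)\big]=\mathbb E\Big[\psi(u,v)\sum_{i\le k}(B_i\xi_i)_l\,\eta_i(l')\Big].$$
Take $\psi=|u|^{2m-2}u_lv_{l'}$, sum over $l$ and $l'$, and use $|v|^2=1-|u|^2$. If $\Xi^B$ denotes the matrix with rows $(B_i\xi_i)^\top$, the result is
$$(p+2m-2)\,\mathbb E|u|^{2m}-(M+2m-2)\,\mathbb E|u|^{2m-2}=\mathbb E\big[|u|^{2m-2}\,u^\top(\Xi^B)^\top N_kv\big].\tag{B.1}$$

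Let $\Pi=\Xi_kr_k^{-1}\Xi_k^\top$. The map $X_k\mapsto(2\Pi-I)X_k$ preserves $\Xi_k$, $S_k$ and the law of $X_k$. So $N_k$ may be replaced by $\Pi N_k$ in (B.1). The eigenvalue equation gives $\Xi_k^\top N_kv=(n\lambda-r_k)u$, and hence
$$u^\top(\Xi^B)^\top\Pi N_kv=u^\top(\Xi^B)^\top\Xi_k\,r_k^{-1}(n\lambda-r_k)\,u.\tag{B.2}$$

Fix a small $\delta>0$. By Bernstein's inequality and Lemma 6.2, outside an event of probability $Ce^{-c\sqrt n}$,
$$\|(\Xi^B)^\top\Xi_k/k-\bar\Delta(k/n)\|\le\delta,\qquad\|r_k/k-\bar\Sigma(k/n)\|\le\delta,\qquad|\lambda-\lambda^*|\le\delta .$$
Then (B.2) is at most
$$p\,u^\top\big(I-H_{k/n}(\lambda^*)\big)u+C\delta p|u|^2\le(1-c_0/2)\,p|u|^2,$$
by (3.1). On the exceptional event, (B.2) is at most $\|\Xi^B\|\,\|N_k\|$, whose $L^2$ norm is $O(n)$. Thus (B.1) yields
$$\tfrac12c_0\,p\,\mathbb E|u|^{2m}\le(M+2m-2)\,\mathbb E|u|^{2m-2}+Cne^{-c\sqrt n}.$$
The first bound follows by induction on $m$. Minkowski's inequality then gives the second bound for $k\ge\sqrt n$.

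Now let $k<\sqrt n$. For $j>k$, the vector $e_{k,j}$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. So it satisfies the first bound as well. By Lemma 6.2, all nonzero eigenvalues exceed $y/2$ outside an event of exponentially small probability. Since $\sum_jn\lambda_{k,j}|u_{k,j}|^2=\operatorname{tr}r_k$, we then have
$$\sum_{j\le k}|u_{k,j}|^4\le C(\operatorname{tr}r_k/n)^2 .$$
The $L^m$ norm of the right side is at most $C_mk^2/n^2\le C_m/n$. On the exceptional event, the left side is at most $M$. ∎

*Proof of Lemma 6.4.* The nonzero eigenvalues of $S_k$ are almost surely simple, so $R_\epsilon$ is a function of $S_k$. It is orthogonal and commutes with $S_k$. Hence the map preserves both $X_k^\top X_k$ and $X_kX_k^\top$. The leading principal submatrices of the latter determine $\Lambda_1,\dots,\Lambda_k$.

For a constant profile, $OX_k$ has the same law as $X_k$, and the same $S_k$, for every orthogonal $O$. So the frame $(w_j)$ is uniform given $S_k$ and its eigenbasis. The map replaces $w_j$ by $\epsilon_jw_j$, which preserves this law. ∎
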